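\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[hmargin=3cm, vmargin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title[Sparse Minimax Optimality of Clustered Priors: a Short Proof]{A Short Proof of Sparse Minimax Optimality for Predictive Densities from Clustered Discrete Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gangopadhyay and Mukherjee showed that, in the sparse Gaussian sequence model, the Bayes predictive density from a periodic clustered prior is asymptotically minimax under Kullback--Leibler loss. We give a short, self-contained proof. It rests on a pointwise bound for the marginal density of the past observation and on an inequality for the distance to the nearest atom of a cluster. One argument covers every ratio of future to past variance. It gives an explicit finite-sample remainder and also applies to smaller clusters. A short proof of the matching minimax lower bound is included.
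\end{abstract}

\maketitle

\section{Introduction and Main Results}

In predictive density estimation, past data are used to choose a whole distribution for a future observation. We work with independent vectors $X\sim N_n(\theta,v_xI)$ and $Y\sim N_n(\theta,v_yI)$, where the variances are known and the common mean $\theta$ is not. After a change of scale, $v_x=1$ and $v_y=r$. A predictive density estimate (\textit{prde}) $\hat p(y|x)$ of the density $p(y|\theta)$ of $Y$ has Kullback--Leibler (KL) risk
\[
\rho(\theta,\hat p)=\Exp_\theta\log\frac{p(Y|\theta)}{\hat p(Y|X)}.
\]
The Bayes \textit{prde} for a prior is the conditional density of $Y$ given $X$ when $\theta$ is drawn from that prior. It minimizes the integrated risk, since the excess of any other \textit{prde} is an average of KL divergences \citep{Aitchison75}.

For an integer $s\geq1$, let $\Theta_0[s]$ be the set of vectors in $\RR^n$ with at most $s$ non-zero coordinates, and let $R^*(\Theta_0[s])=\inf_{\hat p}\sup_{\theta\in\Theta_0[s]}\rho(\theta,\hat p)$. \citet{MJ15} (MJ15 below) found that $R^*(\Theta_0[s])\sim(1+r)^{-1}s\log(n/s)$ as $s/n\to0$. \citet{GM19} (GM19 below; the journal version is \citealp{GM21}) proved that a clustered discrete prior attains this risk. Our purpose is to give a simpler proof of their theorem.

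\smallskip
\textit{Main Result.}
For $\eta\in(0,1)$ put
\[
v=(1+r^{-1})^{-1},\qquad \lambda_e=(2\log\eta^{-1})^{1/2},\qquad \lambda_f=v^{1/2}\lambda_e .
\]
A cluster of points $0<\mu_1\leq\dots\leq\mu_K$, repeated with period $L=\mu_K$, defines the univariate prior
\begin{equation}\label{eq:prior}
\pi=(1-\eta)\delta_0+\frac{1-\eta}{2K}\sum_{i=1}^\infty\eta^i\sum_{j=1}^K
\big\{\delta_{(i-1)L+\mu_j}+\delta_{-(i-1)L-\mu_j}\big\}.
\end{equation}
Write $\hat p_\pi$ for the Bayes \textit{prde} when the coordinates of $\theta$ are i.i.d.\ from $\pi$. The estimate $\hat p_{\sf C}[\eta,r]$ of GM19 is $\hat p_\pi$ for the cluster
\begin{equation}\label{eq:GM}
\mu_j=\min\{(1+4r)^{j-1}\lambda_f,\lambda_e\},\qquad
K=K_r=1+\bigg\lceil\frac{\log(1+r^{-1})}{2\log(1+4r)}\bigg\rceil\cdot 1\{r<1/2\}.
\end{equation}

\begin{thm}[GM19, Theorem 1.1]\label{thm:main}
For every fixed $r\in(0,\infty)$ and every sequence $s_n\geq 1$ with $\eta_n=s_n/n\to0$,
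\[
\lim_{n\to\infty}\;\bigg\{\sup_{\theta\in\Theta_0[s_n]}\rho\big(\theta,\hat p_{\sf C}[\eta_n,r]\big)\bigg\}\bigg/R^*(\Theta_0[s_n])=1.
\]
\end{thm}

We use only three properties of the cluster:
\begin{equation}\label{eq:cond}
\mu_1=\lambda_f,\qquad \mu_{j+1}\leq(1+4r)\mu_j\ \ (j<K),\qquad 1\leq\lambda_e^2/L^2\leq 1+4r.
\end{equation}
The first two are clear for \eqref{eq:GM}. For the third, if $r<1/2$ then $(1+4r)^{K-1}\geq v^{-1/2}$, so $L=\lambda_e$. If $r\geq1/2$ then $L=\lambda_f$, so $\lambda_e^2/L^2=1+r^{-1}\leq1+4r$.

\begin{thm}\label{thm:finite}
Let $r>0$ and $\eta=s/n\in(0,1)$, and suppose that $\lambda_f\geq1$. If the cluster satisfies \eqref{eq:cond}, then
\[
\frac{\log\eta^{-1}}{1+r}-\lambda_e-2
\;\leq\;\frac{R^*(\Theta_0[s])}{s}
\;\leq\;\sup_{\theta\in\Theta_0[s]}\frac{\rho(\theta,\hat p_\pi)}{s}
\;\leq\;\frac{\log\eta^{-1}}{1+r}+2\lambda_e+\log K+8.
\]
\end{thm}

As $\eta\to0$ we have $\lambda_f\to\infty$ and $\lambda_e=o(\log\eta^{-1})$, while $K_r$ stays fixed. Hence Theorem~\ref{thm:finite} implies Theorem~\ref{thm:main}, whether or not $s_n$ is bounded.

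\smallskip
\textit{Background.}
Grid priors with geometrically decaying masses give minimax point estimates of a sparse mean \citep{J94}. For prediction, MJ15 introduced geometrically spaced clusters and combined them with thresholding. The periodic prior of GM19 removes the thresholding. Exact asymptotic minimaxity is also known for the bi-grid prior of \citet{MJ22} (MJ22 below) and for the horseshoe prior \citep{ZR26}, and \citet{R23} obtained the minimax rate for spike-and-slab priors with Laplace slabs. These results concern other estimates and do not contain Theorem~\ref{thm:main}.

\smallskip
\textit{Discussion.}
We compare with the proof in the supplement to GM19; we have not seen the proofs in the journal version, and we know of no other. That proof estimates the expected logarithm of an infinite random sum. It discards the negative atoms, selects a dominant atom, and bounds the remaining ones in five groups. It then computes the roots of a family of quadratics and checks that the intervals between them cover the parameter range. A further argument, with different dominant atoms, handles $r\geq1/2$.

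Here the sum is bounded \emph{before} the noise is introduced. This takes one geometric series, and the noise is then handled by expanding a square (Lemma~\ref{lem:marginal}). Choosing the \emph{nearest} atom replaces the analysis of roots by the single line \eqref{eq:key}. Neither step distinguishes $r<1/2$ from $r\geq1/2$. As a by-product, the cluster need not reach $\lambda_e$: the points in \eqref{eq:GM} satisfy \eqref{eq:cond} for any $K$ with $(1+4r)^{2K-1}\geq1+r^{-1}$. At $r=1/4$, for example, two atoms suffice, whereas $K_r=3$.

Several ingredients are borrowed. The univariate reduction and the device of keeping one atom of the predictive mixture are in MJ15, and the bound at the origin is in MJ22. Both MJ22 and GM19 compare the marginal density with a dominant term, as in Laplace's method. Our lower bound uses the independent blocks prior of MJ15 (Section~5), with a conditional Jensen step that is familiar from soft covering in information theory; see, e.g., \citet{HK13}. All of these steps are proved below.

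\section{Proof Layout}

Since the prior is a product, $\rho(\theta,\hat p_\pi)=\sum_{i}\rho_1(\theta_i)$, where the univariate risk $\rho_1$ is even and nonnegative. Thus
\begin{equation}\label{eq:mult}
\sup_{\theta\in\Theta_0[s]}\rho(\theta,\hat p_\pi)\leq n\rho_1(0)+s\sup_{\theta\geq0}\rho_1(\theta).
\end{equation}
Until Subsection~\ref{sec:lower}, $\theta$, $X$ and $Y$ are scalars, and $X=\theta+Z$ with $Z$ standard normal. Let $\phi$ be the density of $Z$, and define
\[
m(x)=\int\phi(x-\mu)\,\pi(d\mu),\qquad H(\theta)=\Exp\log\frac{\phi(Z)}{m(\theta+Z)}.
\]
Being a KL divergence, $H(\theta)$ is nonnegative; it is finite because $m\geq(1-\eta)\phi$. For any atom $a$ of $\pi$, dropping all other atoms from the predictive mixture gives
\[
\hat p_\pi(y|x)\geq\pi\{a\}\,\phi(x-a)\,p(y|a)/m(x).
\]
The KL divergences between the means $\theta$ and $a$ are $(\theta-a)^2/2$ for $X$ and $(\theta-a)^2/(2r)$ for $Y$. Taking logarithms and expectations therefore yields
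\begin{equation}\label{eq:atom}
\rho_1(\theta)\leq\frac{(\theta-a)^2}{2v}+\log\frac1{\pi\{a\}}-H(\theta).
\end{equation}
We compare both parts of this bound with one function $G$, a minimum of parabolas. Lemma~\ref{lem:marginal} shows that $H\geq G/2-O(\lambda_e)$. Lemma~\ref{lem:atom} supplies an atom for which the first two terms sum to at most $G/2+\lambda_f^2/(2r)+\log K+O(1)$. Then $G$ cancels, and the leading term left is $\lambda_f^2/(2r)=(1+r)^{-1}\log\eta^{-1}$.

\section{Proof of Theorem~\ref{thm:finite}}

\subsection{Notations}
Say that the origin has \emph{level} $0$ and that the atoms in the $i$th summand of \eqref{eq:prior} have level $i$. Level $i$ has total mass $(1-\eta)\eta^i$, lies in $[-iL,iL]$, and contains $iL$. Recall that $\eta=e^{-\lambda_e^2/2}$. The assumption $\lambda_f\geq1$ gives $L\geq1$ and $\eta<2/3$.

Put $T=(L^2+\lambda_e^2)/(2L)$. By \eqref{eq:cond}, $1\leq\lambda_e^2/L^2\leq\min\{1+4r,1+r^{-1}\}\leq3$, so
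\begin{equation}\label{eq:T}
L\leq T\leq(1+2r)L\qquad\text{and}\qquad T\leq2\lambda_e.
\end{equation}
For $x\geq0$ and integers $i\geq0$ let
\[
q_i(x)=i\lambda_e^2+(x-iL)^2,\qquad G(x)=\min_{i\geq0}q_i(x).
\]
The successive differences are
\begin{equation}\label{eq:diff}
q_{i+1}(x)-q_i(x)=2L\{T-(x-iL)\}.
\end{equation}
Hence the minimum is attained at the first $k\geq0$ with $x-kL\leq T$. As $T\geq L$, this gives
\begin{equation}\label{eq:G}
x=kL+u,\qquad 0\leq u\leq T,\qquad G(x)=k\lambda_e^2+u^2.
\end{equation}

\subsection{Risk at origin}
Take $\theta=a=0$ in \eqref{eq:atom}. Since $H(0)\geq0$,
\begin{equation}\label{eq:origin}
\rho_1(0)\leq-\log(1-\eta)\leq\eta/(1-\eta)\leq3\eta.
\end{equation}

\subsection{Risk bounds away from the origin}

\begin{lemma}\label{lem:marginal}
For every $\theta\geq0$, $H(\theta)\geq G(\theta)/2-T-3$.
\end{lemma}

\begin{proof}
Fix $x\geq0$, take $k$ and $u$ from \eqref{eq:G}, and let $l=\lfloor x/L\rfloor$. An atom of level $i\leq l$ is at distance at least $x-iL$ from $x$, so that level contributes at most $e^{-q_i(x)/2}$ to $m(x)/\phi(0)$. The higher levels together contribute at most their mass $\eta^{l+1}$. This is at most $e^{-q_l(x)/2}\leq e^{-G(x)/2}$, because $0\leq x-lL\leq L\leq\lambda_e$.

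The differences \eqref{eq:diff} increase by $2L^2\geq2$ at each step, so $q_i(x)\geq G(x)+2(|i-k|-1)$ for $i\neq k$. Therefore
\begin{equation}\label{eq:envelope}
\frac{m(x)}{\phi(0)}\leq e^{-G(x)/2}+\sum_{i\geq0}e^{-q_i(x)/2}
\leq\Big(2+\frac{2}{1-e^{-1}}\Big)e^{-G(x)/2}\leq6\,e^{-G(x)/2}.
\end{equation}

Now take $x=|\theta+Z|$. Then $|\theta-x|\leq|Z|$, and so
\[
G(\theta)\leq q_k(\theta)=k\lambda_e^2+(u+\theta-x)^2\leq G(x)+2T|Z|+Z^2.
\]
Since $m$ is even, this and \eqref{eq:envelope} give
\[
\log\frac{\phi(Z)}{m(\theta+Z)}\geq\frac{G(\theta)}2-T|Z|-Z^2-\log6.
\]
Take expectations, using $\Exp|Z|\leq1$ and $\log6<2$.
\end{proof}

\begin{lemma}\label{lem:atom}
For every $\theta\geq0$ there is an atom $a$, of some level $i$, such that
\[
i\lambda_e^2+(\theta-a)^2/v\leq G(\theta)+\lambda_f^2/r.
\]
\end{lemma}

\begin{proof}
Write $\theta=kL+u$ as in \eqref{eq:G}. If $u\leq\lambda_f$, take $a=kL$, of level $k$. The left side is then $G(\theta)+u^2/r$, as required.

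Otherwise, let $\mu_j$ be the point of the cluster nearest to $u$, let $d=|u-\mu_j|$, and let $b\geq\lambda_f$ be the largest point of the cluster not exceeding $u$. Then $u\geq b+d$. Also $d\leq2rb$: either $u$ lies in a gap of length at most $4rb$, by \eqref{eq:cond}, or $b=L$ and $d\leq T-L\leq2rL$, by \eqref{eq:T}. Consequently
\begin{equation}\label{eq:key}
u^2-\lambda_f^2\geq(b+d)^2-b^2=d^2+2bd\geq d^2+d^2/r=d^2/v.
\end{equation}
Take $a=kL+\mu_j$, of level $k+1$. Since $\lambda_e^2-\lambda_f^2=\lambda_f^2/r$,
\[
(k+1)\lambda_e^2+d^2/v\leq k\lambda_e^2+u^2+\lambda_e^2-\lambda_f^2=G(\theta)+\lambda_f^2/r.\qedhere
\]
\end{proof}

An atom of level $i$ has mass at least $(1-\eta)\eta^i/(2K)\geq e^{-i\lambda_e^2/2}/(6K)$. Inserting the two lemmas in \eqref{eq:atom}, we obtain, for all $\theta\geq0$,
\[
\rho_1(\theta)\leq\frac{\lambda_f^2}{2r}+\log(6K)+T+3\leq\frac{\log\eta^{-1}}{1+r}+2\lambda_e+\log K+5.
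\]
Together with \eqref{eq:mult} and \eqref{eq:origin}, this proves the last inequality of Theorem~\ref{thm:finite}. The middle inequality holds by the definition of $R^*$.

\subsection{Lower bound on the minimax risk}\label{sec:lower}
Let $M=\lfloor n/s\rfloor$, $t=(2\log M)^{1/2}$ and $\tau=v^{1/2}t$. Choose $s$ disjoint blocks of $M$ coordinates. Independently in each block, set one uniformly chosen coordinate of $\theta$ equal to $\tau$, and set all other coordinates to zero. This prior is supported on $\Theta_0[s]$ and its Bayes \textit{prde} factorizes over the blocks. Hence $R^*(\Theta_0[s])\geq sB$, where $B$ is the Bayes risk in one block.

Consider one block, with chosen coordinate $J$, and let expectations be over $(J,X,Y)$. Let $N$ and $D$ be the likelihood ratios of the marginal laws of $(X,Y)$ and of $X$ with respect to their laws under $\theta=0$. The Bayes \textit{prde} is $p(y|0)N/D$, and $\Exp\log D$ is a KL divergence. Thus
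\[
B=\frac{\tau^2}{2r}-\Exp\log N+\Exp\log D\geq\frac{\log M}{1+r}-\Exp\log N.
\]
Here $N=M^{-1}\sum_{j=1}^M\Lambda_j$ with $\Lambda_j=\exp\{\tau(X_j+Y_j/r)-\tau^2/(2v)\}$. Given $J$, the $\Lambda_j$ are independent, and those with $j\neq J$ have mean one. Since $X_J+Y_J/r\sim N(\tau/v,1/v)$, we can write $\Lambda_J=Me^{tZ}$ with $Z$ standard normal. Jensen's inequality, applied conditionally on $(J,Z)$, gives
\[
\Exp\log N\leq\Exp\log(1+e^{tZ})\leq\log2+t\Exp|Z|\leq\log2+\lambda_e.
\]
Finally $M\geq1/(2\eta)$, so $B\geq(1+r)^{-1}\log\eta^{-1}-\lambda_e-2\log2$. This proves the first inequality of Theorem~\ref{thm:finite}, and completes the proof of both theorems.\qed

\end{document}
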